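# Beyond Separable Water-Filling: The Price of Horizon-Free Data Mixing Under Cross-Domain Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** For separable power-law risks, one sampling schedule passes through the optimal data mixture at every token budget, so the training horizon need not be known. We ask what an unknown horizon costs once domains interact. The *price* is the smallest factor $\Pi$ such that a single run matches the best mixture for budget $D$ within $\Pi D$ tokens, for all $D$. When tasks receive data through a nonnegative transfer matrix, we prove that $\Pi=1$ for all weights and exponents exactly when the nonredundant domains are, up to scaling, the maximal cliques of a cograph. Over all transfer laws the supremum of $\Pi$ is $e$. For exponents in $[b_0,b_1]$ with spread $\delta=b_1-b_0$, the worst-case value of $\Pi-1$ has order $\min\{\delta,\delta^2\}/(1+b_1)$. If all exponents are at most one, an explicit schedule achieves $12/11$ for every transfer matrix and any number of domains. Under the quadratic coupling of Zhao and Ren (2026) there is a threshold: the price is at most $e^2/4$ for exponents at most one, and unbounded for any larger exponent, already with three domains.

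## 1 Introduction

Data-mixture scaling laws predict validation loss from the numbers of tokens $n_1,\dots,n_K$ drawn from $K$ domains. In the separable law, equalizing marginal returns at a common level $\lambda$ gives the optimal quotas (Kang et al., 2025; Zhao and Ren, 2026):

$$
\mathcal E(n)=\sum_{k=1}^K c_kn_k^{-\beta_k}
\quad\Longrightarrow\quad
n_k^\star=\Big(\frac{c_k\beta_k}{\lambda}\Big)^{1/(1+\beta_k)}.
\tag{1}
$$

Every quota in (1) grows with the total budget $D$. Zhao and Ren (2026, §4.2) deduce that sampling at the rates $dn_k^\star/dD$ is optimal at all budgets simultaneously. This argument needs the optimal datasets to be nested. If a domain is worth using at a small budget and is displaced at a larger one, a single run cannot take back the tokens it has spent there.

Interaction between domains has been modeled through latent skills (Kang et al., 2025), effective shares that are linear in the mixture (Ye et al., 2025; Li et al., 2026), capacity competition (Dai and Zheng, 2026), mixture-dependent exponents (Hamidieh et al., 2026), and high-dimensional regression (Wu et al., 2026). These works predict or optimize the loss at a specified scale. Zhao and Ren (2026, §4.3) add a quadratic coupling to (1) and expand the optimum to first order at a fixed budget. Horizon-free learning-rate schedules are studied by Meterez et al. (2026). To our knowledge, the cost of an unknown horizon has not been determined for interacting mixture laws.

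The closest mathematical results come from two other areas. In incremental approximation, online bidding gives optimal budget overheads of $4$ for deterministic and $e$ for randomized solutions, and fractional solutions allow derandomization (Chrobak et al., 2005; see also Lin et al., 2006). In congestion games, series and parallel composition preserve the monotonicity of equilibrium loads (Cominetti et al., 2023). We adapt both ideas. Bidding arguments alone, however, allow a 172% token overhead. We show that the true worst case is below 9.1% when the exponents are at most one.

**Table 1.** Earlier guarantees and the results of this paper.

| Setting | Closest earlier result | This paper |
|---|---|---|
| Exact schedules | Separable laws | Characterization by cographs (Thm. 3) |
| Transfer, exponents in $[b_0,b_1]$ | Overhead $e$ by bidding | $1+\Theta\big(\min\{\delta,\delta^2\}/(1+b_1)\big)$ (Thm. 6) |
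| Transfer, exponents $\le1$ | Overhead $e$ by bidding | At most $12/11$ (Cor. 7) |
| Quadratic coupling | Expansion at a fixed budget | Bounded worst case iff exponents $\le1$ (Thm. 8) |

We make three contributions.

1. *Exact allocation (Section 3).* We identify all transfer matrices for which the horizon is free. Arbitrarily weak partial transfer destroys this property.
2. *Token overhead (Section 4).* We bound the overhead of sampling from the optimum for a larger budget by a one-dimensional Rényi divergence that does not involve the transfer matrix. A two-domain example shows that the resulting rate is optimal up to a constant.
3. *Coupling threshold (Section 5).* For quadratic coupling of any strength, the worst-case price jumps from below $2$ to infinity as the largest exponent passes one.

Section 2 sets up the problem, Section 6 evaluates the bounds, and Section 7 discusses their scope. Complete proofs are in Appendices A–D.

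## 2 Problem Setup and Preliminaries

### 2.1 Transfer Laws and Optimal Mixtures

Write $\Delta$ for the probability simplex in $\mathbb R^K$, $\mathbf e_k$ for the coordinate vectors, and $|n|=\sum_kn_k$.

**Assumption 1 (Multi-Power Risk with Transfer and Coupling).** For $n\in\mathbb R_+^K\setminus\{0\}$,

$$
\mathcal E(n)=\sum_{j=1}^Jc_j\,(An)_j^{-\beta_j}+G\big(n/|n|\big),
\tag{2}
$$

where $c_j,\beta_j>0$, the matrix $A\in\mathbb R_+^{J\times K}$ has no zero row, and $G:\Delta\to[0,\infty)$ is continuous and convex. We set $0^{-\beta}=\infty$.

One token from domain $k$ counts as $A_{jk}$ effective tokens for task $j$. We call (2) a *transfer law* if $G=0$. We call it a *quadratically coupled law* if $A=I$ and $G(w)=\frac12\langle w,\Gamma w\rangle$ with $\Gamma\succeq0$, which is the model of Zhao and Ren (2026).

Let $\mathcal E^\star(D)=\min_{w\in\Delta}\mathcal E(Dw)$. Given a minimizer $w^\star(D)$, write $\mathcal E_j(D)=c_j\big(D\,(Aw^\star(D))_j\big)^{-\beta_j}$.

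**Lemma 1 (Envelope Identity).** The function $\mathcal E^\star$ is nonincreasing and locally Lipschitz on $(0,\infty)$, and $w^\star$ can be chosen measurably. For every such choice,

$$
D\,\frac{d\mathcal E^\star}{dD}=-\sum_j\beta_j\,\mathcal E_j(D)\qquad\text{for almost every }D.
\tag{3}
$$

*Proof in Appendix A.*

### 2.2 Curricula and the Price of an Unknown Horizon

A *curriculum* is a measurable map $q:(0,\infty)\to\Delta$. Its cumulative quotas are $n_q(t)=\int_0^tq$. It is *$\rho$-competitive*, for $\rho\ge1$, if

$$
\text{for every }D>0\text{ there is }t\le\rho D\text{ with }\mathcal E(n_q(t))\le\mathcal E^\star(D).
\tag{4}
$$

The *price* $\Pi(\mathcal E)$ is the infimum of the $\rho$ for which such a curriculum exists. The curriculum may depend on the whole law. The price is unchanged by adding a loss floor or by applying any strictly increasing transformation to the risk.

All our upper bounds establish (4) at $t=\rho D$. For transfer laws this choice loses nothing, because the risk is nonincreasing along every run. The upper bounds use the *lookahead curriculum*

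$$
q_a(t)=w^\star(at),
$$

which draws the next token from the mixture that is optimal for $a$ times the current budget.

## 3 Exact Horizon-Free Allocation and Cograph Structure

In this section $G=0$. Rescaling the $c_j$ lets us assume that every row of $A$ has largest entry one. Define

$$
P_A=\{y\in\mathbb R_+^J:\ y\le Aw\text{ for some }w\in\Delta\},
\qquad F(x)=\sum_jc_jx_j^{-\beta_j}.
$$

By strict convexity, $F$ has a unique minimizer $x^\star(D)$ on $DP_A$, and $F(x^\star(D))=\mathcal E^\star(D)$.

**Lemma 2 (Increment Criterion).** A transfer law has price one if and only if

$$
x^\star(D')-x^\star(D)\in(D'-D)\,P_A\qquad\text{for all }0<D<D'.
\tag{5}
$$

In that case a $1$-competitive curriculum exists.

*Proof in Appendix B.1.*

The *clique polytope* of a graph is the convex hull of the indicator vectors of its cliques, including the empty one. A *cograph* is a graph with no induced path on four vertices. We use the following classical fact (Seinsche, 1974; Corneil et al., 1981): every cograph on at least two vertices is the disjoint union or the join of two smaller cographs. The join adds all edges between the two parts.

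**Theorem 3 (Cograph Characterization of Exact Schedules).** Fix $0<b_0<b_1$. The following are equivalent.

1. $\Pi(\mathcal E)=1$ for all positive weights $c$ and all positive exponents $\beta$.
2. $\Pi(\mathcal E)=1$ for all positive $c$ and all $\beta\in\{b_0,b_1\}^J$.
3. $P_A$ is the clique polytope of a cograph on the tasks.

*Proof Sketch.* Condition (5) is preserved by joins and disjoint unions. Conversely, (5) prevents $x^\star(D)/D$ from entering a face of $P_A$ at a positive budget. Testing this with two exponents excludes fractional vertices, minimal non-cliques of size at least three, and induced four-vertex paths. *Full proof in Appendix B.2.*

Condition 3 says that the indicator of each maximal clique is a column of $A$, and that every other column is dominated by a mixture of these.

**Remark 1 (Factorial Corpora and Weak Transfer).** The separable law (1) corresponds to the edgeless graph. Suppose instead that the tasks are languages and topics, and that each domain teaches one language and one topic at unit rate. If all pairs are available, the graph is complete bipartite and the horizon is free. Removing one pair from a $2\times2$ design leaves a four-vertex path, so exactness fails for some weights and exponents. It also fails for every nondiagonal $A$ close enough to $I$, since $P_A$ then has a fractional vertex.

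## 4 Lookahead Sampling and Token Overhead

Since exact schedules are exceptional, we next bound the price. Let $\Pi(b_0,b_1)$ be its supremum over all transfer laws with exponents in $[b_0,b_1]$, with any numbers of tasks and domains. Put $\delta=b_1-b_0$.

### 4.1 Convexity and the Universal Constant

**Proposition 4 (Universal Overhead).** Let $b_0>0$ and $\gamma=b_1/b_0$. For every transfer law with exponents in $[b_0,b_1]$, the curriculum $q_{1+1/\gamma}$ is $\rho$-competitive with

$$
\rho=(1+1/\gamma)^{\gamma-1}\le e^{\delta/b_1}<e.
\tag{6}
$$

The supremum of $\Pi(\mathcal E)$ over all transfer laws equals $e$.

*Proof in Appendix C.1.*

The lower bound embeds online bidding in a transfer law and then uses the log-uniform averaging of Chrobak et al. (2005). That construction needs very large exponents. For exponents in $(0,1]$, the ratio $\gamma$ is still unbounded, so (6) gives no uniform improvement on $e$. A different argument is needed there.

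### 4.2 A Rényi Certificate for Lookahead

Fix $T>1$, let $S$ be uniform on $(0,T)$, and define

$$
Z_\epsilon(s)=s^{-\epsilon}\Big(1-\epsilon+\frac{\epsilon T}{s}\,\mathbf 1\{s>1\}\Big),
\qquad -\frac1{T-1}\le\epsilon\le1.
\tag{7}
$$

This function is nonnegative, and $\mathbb EZ_\epsilon(S)=1$ when $\epsilon<1$.

**Theorem 5 (Lookahead Certificate).** Suppose Assumption 1 holds. Let $\theta\ge0$, with $\theta=0$ unless $G=0$. Put $\epsilon_j=\beta_j-\theta$ and $\alpha_j=1/(1+\beta_j)$. If $\rho\ge1$, every $\epsilon_j$ lies in the range of (7), and

$$
\mathbb E\big[Z_{\epsilon_j}(S)^{\alpha_j}\big]\ge\rho^{-(1-\alpha_j)}\qquad\text{for all }j,
\tag{8}
$$

then $q_{T/\rho}$ is $\rho$-competitive.

*Proof Sketch.* Integrating (3) bounds $\mathcal E^\star(D)$ from below by a weighted average of each task's losses along the optimal path over $(0,TD)$. The weight for task $j$ is $Z_{\epsilon_j}$. The curriculum realizes the uniform average of the same mixtures. Hölder's inequality compares the two averages one task at a time. *Full proof in Appendix C.2.*

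For $\epsilon_j<1$, condition (8) says that $\ln\rho$ is at least the order-$\alpha_j$ Rényi divergence of the law with density $Z_{\epsilon_j}$ from the uniform law. The parameters $A$, $c$ and $G$ do not enter (8).

### 4.3 Dependence on the Exponent Spread

**Theorem 6 (Optimal Order of the Overhead).**

(i) Let $b_0\ge0$ and $\delta\le1$, and put

$$
\kappa=\frac{\delta^2}{4(2+b_0+b_1)}.
$$

For every transfer law with exponents in $[b_0,b_1]$, the curriculum $q_{2(1-\kappa)}$ is $(1-\kappa)^{-1}$-competitive.

(ii) For all $0<b_0<b_1$, some transfer law with two domains, two tasks and exponents $b_0,b_1$ has

$$
\Pi(\mathcal E)\ge1+\frac1{10}\tanh\Big(\frac\delta3\Big)\tanh\Big(\frac{\delta}{3(1+b_1)}\Big).
$$

(iii) For all $0<b_0<b_1$,

$$
\frac1{100}\,\frac{\min\{\delta,\delta^2\}}{1+b_1}\ \le\ \Pi(b_0,b_1)-1\ \le\ 4\,\frac{\min\{\delta,\delta^2\}}{1+b_1}.
$$

*Proof Sketch.* Part (i) applies Theorem 5 with $T=2$ and $\theta=(b_0+b_1)/2$. Part (ii) pairs a general domain with a specialist for the faster task. The specialist is needed at small budgets and wasteful at large ones. Part (iii) combines these bounds with (6). *Full proof in Appendix C.3.*

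Taking $b_0=0$ and $b_1=1$ in part (i) gives $\kappa=1/12$.

**Corollary 7 (Exponents at Most One).** For every transfer law with all $\beta_j\le1$, the curriculum $q(t)=w^\star(11t/6)$ satisfies

$$
\mathcal E\big(n_q(12D/11)\big)\le\mathcal E^\star(D)\qquad\text{for all }D>0.
$$

**Remark 2 (Static Mixtures).** A small spread does not make a constant mixture competitive. In (1), take any distinct exponents and set $c_k\beta_k=e^{-L\alpha_k/2}$, where $\alpha_k=1/(1+\beta_k)$. At $\lambda=e^{-L\alpha_i}$ we get $n_k^\star/n_i^\star=e^{-L(\alpha_i-\alpha_k)^2/2}$, and the risk of domain $k$ is $\lambda n_k^\star/\beta_k$. Hence $\mathcal E^\star(D)=(1+o(1))c_iD^{-\beta_i}$ at the corresponding budget, as $L\to\infty$. Every constant mixture has some $w_i\le1/K$, so its overhead is at least $(1-o(1))K$.

## 5 Quadratic Coupling and the Unit-Exponent Threshold

A coupling $G$ penalizes proportions, so unwanted early tokens keep raising the loss until they are diluted. Their share decays like $1/D$, and this rate sets a threshold.

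**Theorem 8 (Unit-Exponent Threshold).**

(i) Under Assumption 1, if all $\beta_j\le1$, then $q(t)=w^\star(4t)$ is $(e^2/4)$-competitive. This covers every quadratically coupled law with such exponents, however large $\Gamma$ is.

(ii) For every $b>1$ and $\rho\ge1$, some quadratically coupled law with three domains and $\beta_1=\beta_2=\beta_3=b$ has no $\rho$-competitive curriculum.

*Proof Sketch.* Part (i) applies Theorem 5 with $\theta=0$ and $T=e^2$. In part (ii), competitiveness at a small budget forces a fixed quantity of tokens from a penalized domain. These contribute order $1/D$ to the later risk, while the optimum decays like $D^{-b}$. *Full proof in Appendix D.*

**Remark 3 (Three Domains Are Necessary).** Every quadratically coupled law with $K=2$ has price one. Put $g_k=c_k\beta_kD^{-\beta_k}(w_k^\star)^{-\beta_k-1}$. Differentiating the stationarity condition gives

$$
\frac{dw_1^\star}{d\ln D}=\frac{\beta_2g_2-\beta_1g_1}{H},
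$$

where $H\ge(1+\beta_1)g_1/w_1^\star$ is the second derivative of the risk along the simplex. The right side exceeds $-w_1^\star$, so $Dw_1^\star$ is increasing. The same holds for $Dw_2^\star$, so the optimal quotas can be followed exactly.

## 6 Numerical Evaluation of the Bounds

Table 2 evaluates the closed-form guarantees. Its first two rows are the exponent ranges used by Zhao and Ren (2026, §6.2). No training experiments were run.

**Table 2.** Upper bounds on the price, valid for every transfer matrix.

| Exponent range | Proposition 4 | Theorem 6(i) | Lookahead in Theorem 6(i) |
|---|---|---|---|
| $[0.22,\,0.65]$ | $1.77$ | $1.017$ | $1.97$ |
| $[0.18,\,0.85]$ | $2.05$ | $1.039$ | $1.93$ |
| $(0,\,1]$ | $e$ | $1.091$ | $1.83$ |

## 7 Discussion

The exact schedule of the separable model extends only to cograph transfer structures, but a nearly exact schedule exists for all transfer laws with exponents at most one. It requires the optimal mixture only up to twice the current token count. The way interaction is modeled also matters. Sharing effective data always costs less than a factor $e$, whereas a penalty on proportions can cost arbitrarily much when learning is faster than $1/D$.

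Like the separable result, ours assume a known law in which risk depends only on cumulative quotas. They do not cover estimation error, forgetting, or other effects of data order. The characterization, the constant $e$, the order in Theorem 6(iii), and the threshold are sharp. We do not claim that $12/11$ or $e^2/4$ is optimal. For transfer laws with exponents in $(0,1]$, Theorem 6 places the worst-case price between $1.005$ and $12/11$.

## Appendix A. Proofs for Section 2: Problem Setup and Preliminaries

### Proof of Lemma 1 (Envelope Identity)

This is the usual envelope argument (Milgrom and Segal, 2002). The map $w\mapsto\mathcal E(Dw)$ is lower semicontinuous on $\Delta$ and finite at the uniform mixture, so it attains a finite minimum. It is nonincreasing in $D$, and hence so is $\mathcal E^\star$. Reusing $w^\star(D)$ at a budget $D'$ gives

$$
\mathcal E^\star(D')-\mathcal E^\star(D)\le\sum_j\mathcal E_j(D)\big((D'/D)^{-\beta_j}-1\big).
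\tag{9}
$$

Since $0\le\sum_j\mathcal E_j(D)\le\mathcal E^\star(D)$, applying (9) in both directions shows that $\mathcal E^\star$ is locally Lipschitz. The two sides of (9) agree at $D'=D$, so their derivatives agree wherever $\mathcal E^\star$ is differentiable. This is (3).

The set $\{(D,w):\mathcal E(Dw)\le\mathcal E^\star(D)\}$ is closed in $(0,\infty)\times\Delta$ and has nonempty compact sections. The lexicographically least point of each section is therefore a Borel selection. ∎

## Appendix B. Proofs for Section 3: Exact Horizon-Free Allocation

### B.1 Proof of Lemma 2 (Increment Criterion)

Suppose $q^{(i)}$ is $\rho_i$-competitive with $\rho_i\to1$, and put $x^{(i)}(D)=An_{q^{(i)}}(\rho_iD)$. Then $x^{(i)}(D)\in\rho_iDP_A$ and $F(x^{(i)}(D))\le\mathcal E^\star(D)$. Compactness, lower semicontinuity and uniqueness give $x^{(i)}(D)\to x^\star(D)$. Since $x^{(i)}(D')-x^{(i)}(D)\in\rho_i(D'-D)P_A$, condition (5) follows in the limit.

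Conversely, (5) makes $x^\star$ Lipschitz with derivative in $P_A$ almost everywhere, and $x^\star(0+)=0$. Let $q(t)$ be the lexicographically least $w\in\Delta$ with $Aw\ge dx^\star/dt$. Then $An_q(D)\ge x^\star(D)$, so $q$ is $1$-competitive. ∎

### B.2 Proof of Theorem 3 (Cograph Characterization of Exact Schedules)

Condition 1 implies condition 2. Step 1 proves that 3 implies 1, and Steps 2–5 prove that 2 implies 3.

**Step 1: Joins and disjoint unions.** We verify (5) by induction on the cograph, in the manner of the series-parallel arguments of Cominetti et al. (2023). For one vertex, $x^\star(D)=D$. Otherwise, let $P_i$, $x_i^\star$ and $\mathcal E_i^\star$ be the polytopes, minimizers and values for the two parts.

For a join, $P_A=P_1\times P_2$ and $x^\star=(x_1^\star,x_2^\star)$, so (5) is inherited.

For a disjoint union, $DP_A$ is the union of the sets $D_1P_1\times D_2P_2$ over $D_1+D_2=D$. Thus $x^\star(D)=(x_1^\star(D_1),x_2^\star(D_2))$, where the split minimizes $\mathcal E_1^\star(D_1)+\mathcal E_2^\star(D_2)$. Each $\mathcal E_i^\star$ is strictly decreasing and diverges at zero. It is also strictly convex, because $F$ is strictly convex and distinct budgets have distinct minimizers. The split is therefore unique and interior, and the two values have a common subgradient there.

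Let $(D_1',D_2')$ be the split of $D'>D$. If $D_1'<D_1$, then $D_2'>D_2$, and the common subgradient would both strictly decrease and strictly increase. By symmetry, $D_i'\ge D_i$ for both $i$. Hence

$$
x^\star(D')-x^\star(D)\in(D_1'-D_1)P_1\times(D_2'-D_2)P_2\subseteq(D'-D)P_A.
$$

**Step 2: Restriction and persistence of faces.** Assume condition 2. For a set $U$ of tasks, let $P_U$ be the projection of $P_A$ onto those coordinates. Since $P_A$ is down-closed, $P_U\times\{0\}$ is a face of $P_A$.

We claim that (5) holds on $P_U$ for all positive weights and all exponents in $\{b_0,b_1\}$. Give the tasks outside $U$ weight $\eta$ and exponent $b_0$, and let $x^\eta(D)$ be the resulting minimizer. Let $F_U$ be the objective restricted to $U$, and let $\bar x$ minimize it on $DP_U$. Compare $x^\eta(D)$ with $(1-u)(\bar x,0)+ux^\circ$, where $x^\circ\in DP_A$ is strictly positive and $0<u<1$. This gives

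$$
\limsup_{\eta\to0}F_U\big(x_U^\eta(D)\big)\le F_U\big((1-u)\bar x\big).
$$

Letting $u\to0$ and using uniqueness shows that $x_U^\eta(D)\to\bar x$. So (5) passes to $P_U$.

Write $y(D)=x^\star(D)/D$ for a restricted problem. For $D<D'$, condition (5) expresses $y(D')$ as a proper convex combination of $y(D)$ and a point of $P_U$. Consequently:

> (P) If a linear inequality valid on $P_U$ is tight at $y(D')$, then it is tight at $y(D)$ for every $D<D'$.

**Step 3: Vertices have entries in $\{0,1\}$.** Let $v$ be a nonzero vertex of $P_A$ with support $U$, viewed as a vertex of $P_U$. Its normal cone $\mathcal N$ has nonempty interior. Also $\mathcal N\subseteq\mathbb R_+^U$, because each coordinate of $v$ can be lowered within $P_U$. An interior point $a$ of $\mathcal N$ is therefore strictly positive, and $v$ uniquely maximizes $\langle a,\cdot\rangle$ on $P_U$.

Fix $j\in U$. Set $\beta_j=b_1$ and $\beta_i=b_0$ for $i\ne j$, and choose $c$ so that $-\nabla F_U(v)=a$. Then $y(1)=v$, and (P) gives $y(D)=v$ for all $D<1$. Optimality at these budgets means that

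$$
\big(a_iD^{-\beta_i-1}\big)_{i\in U}\in\mathcal N .
$$

Multiplying by $D^{b_1+1}$ and letting $D\to0$ gives $\mathbf e_j\in\mathcal N$. Thus $v_j=\max_{y\in P_A}y_j=1$.

It follows that $P_A$ is the convex hull of the indicators of the family $\mathcal F=\{U:\mathbf 1_U\in P_A\}$. This family is closed under taking subsets and contains all singletons.

**Step 4: Minimal non-members are pairs.** Suppose $U$ is a minimal non-member of $\mathcal F$ with $m=|U|\ge3$. Then $P_U$ is the convex hull of the indicators of the proper subsets of $U$, and $\sum_jy_j\le m-1$ on $P_U$. Take unit weights, with exponent $b_0$ on the first task and $b_1$ on the others. By uniqueness, symmetry and monotonicity,

$$
y(D)=\Big(u,\ 1-\frac u{m-1},\ \dots,\ 1-\frac u{m-1}\Big).
$$

All these points are feasible for $u\in(0,1]$, so $u$ minimizes the convex function

$$
(Du)^{-b_0}+(m-1)D^{-b_1}\Big(1-\frac u{m-1}\Big)^{-b_1}
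$$

on that interval. Its derivative at $u=1$ has the form $-C_0D^{-b_0}+C_1D^{-b_1}$ with $0<C_0,C_1<\infty$. This is positive for small $D$ and negative for large $D$. So $y_1\le1$ is slack at small budgets and tight at large ones, contradicting (P). Hence $\mathcal F$ is the family of cliques of a graph.

**Step 5: There is no induced four-vertex path.** Suppose $U$ induces the path $1-2-3-4$. Then $y_1+y_3\le1$ and $y_1+y_4\le1$ on $P_U$. Take unit weights and exponents $(b_0,b_1,b_1,b_0)$. By uniqueness, symmetry and monotonicity,

$$
y(D)=(u,1-u,1-u,u)=u\mathbf 1_{\{1,2\}}+(1-2u)\mathbf 1_{\{2,3\}}+u\mathbf 1_{\{3,4\}},
$$

where $u\in(0,\frac12]$ minimizes $(Du)^{-b_0}+(D(1-u))^{-b_1}$. The derivative at $u=\frac12$ changes sign as in Step 4. So $y_1+y_4\le1$ is slack at small budgets and tight at large ones, contradicting (P). The graph is a cograph. ∎

## Appendix C. Proofs for Section 4: Lookahead Sampling and Token Overhead

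### C.1 Proof of Proposition 4 (Universal Overhead)

**Step 1: Upper bound.** For $t\ge1$,

$$
t^{-b_1}\mathcal E(n)\le\mathcal E(tn)\le t^{-b_0}\mathcal E(n),
$$

and $\mathcal E^\star$ obeys the same inequalities. Fix $D$ and define

$$
\phi(s)=\begin{cases}s^{\gamma-1},&s\le1,\\ s^{1/\gamma-1},&s>1,\end{cases}
\qquad z(s)=\frac{D\,w^\star(sD)}{\phi(s)}.
$$

For $s\le1$, the vector $z(s)$ is $s^{-\gamma}$ times an optimal allocation for budget $sD$, so $\mathcal E(z(s))\le s^{\gamma b_0}\mathcal E^\star(sD)\le\mathcal E^\star(D)$. For $s>1$, it is $s^{-1/\gamma}$ times that allocation, so $\mathcal E(z(s))\le s^{b_1/\gamma}\mathcal E^\star(sD)\le\mathcal E^\star(D)$.

Let $a=1+1/\gamma$ and $\rho=a^{\gamma-1}$. Then

$$
n_{q_a}(\rho D)=\int_0^{a^\gamma}z(s)\,\frac{\phi(s)}a\,ds,
\qquad
\int_0^{a^\gamma}\phi=\frac1\gamma+\gamma(a-1)=a.
$$

Thus $n_{q_a}(\rho D)$ is an average of points in the closed convex set $\{\mathcal E\le\mathcal E^\star(D)\}$, and it belongs to that set. Finally, $\ln\rho\le(\gamma-1)/\gamma=\delta/b_1$.

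**Step 2: A hard transfer law.** Fix $r>1$ and $\eta\in(0,1)$. Let $J=K$, $A_{jk}=r^{-k}\mathbf 1\{k\ge j\}$ and $\xi=\eta r^{-K}$. Consider

$$
\mathcal E(n)=\sum_{j=1}^K\ell_j\Big(\frac{(An)_j}{1-\eta}\Big)^{-\beta_j}.
$$

Choose the parameters backwards from $\ell_K=1$. Given $\ell_j$, take $\beta_j>0$ so large that $\ell_j(1-\eta)^{\beta_j}\le1/K$, and set $\ell_{j-1}=K\ell_j\xi^{-\beta_j}$. Then $\ell_1\ge\dots\ge\ell_K=1$.

The allocation $r^i\mathbf e_i+\eta\mathbf e_K$ has $(An)_j\ge1$ for $j\le i$ and $(An)_j\ge\xi$ for $j>i$. Each term of its risk is therefore at most $\ell_i/K$, which gives $\mathcal E^\star((1+\eta)r^i)\le\ell_i$. A $\rho$-competitive curriculum must keep the $i$th term at most $\ell_i$ at time $t_i=\rho(1+\eta)r^i$. Hence

$$
(An_q(t_i))_i\ge1-\eta,\qquad i=1,\dots,K.
\tag{10}
$$

**Step 3: Averaging over budgets.** Sum (10) over $i$, and put $t_0=0$. A unit of domain $k$ drawn during $(t_{m-1},t_m]$ contributes

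$$
(k-m+1)_+\,r^{-k}\le\frac{r^{1-m}}{e\ln r}
$$

to the left side, since $\max_{x>0}xr^{-x}=1/(e\ln r)$. Therefore

$$
K(1-\eta)\le\sum_{m=1}^K\frac{(t_m-t_{m-1})\,r^{1-m}}{e\ln r}
=\frac{\rho(1+\eta)\big(1+K(r-1)\big)}{e\ln r}.
$$

Letting $K\to\infty$, then $\eta\to0$ and $r\to1$, shows that the supremum of the price is at least $e$. ∎

### C.2 Proof of Theorem 5 (Lookahead Certificate)

Fix $D$. Replacing $c_j$ by $c_jD^{-\beta_j}$ and $w^\star(s)$ by $w^\star(Ds)$ reduces the claim to $D=1$. Put $y_j(s)=(Aw^\star(s))_j>0$.

**Step 1: Two integrated envelope identities.** We have $\mathcal E^\star=G(w^\star)+\sum_j\mathcal E_j$, and either $\theta=0$ or $G=0$. Lemma 1 therefore gives, almost everywhere,

$$
\frac d{ds}\big[s^\theta\mathcal E^\star(s)\big]=-\sum_j\epsilon_js^{\theta-1}\mathcal E_j(s),
$$

$$
\frac d{ds}\big[s^{1+\theta}\mathcal E^\star(s)\big]=G(w^\star(s))+\sum_j(1-\epsilon_j)s^\theta\mathcal E_j(s).
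$$

Integrating the first identity over $[1,T]$ yields

$$
\mathcal E^\star(1)=T^\theta\mathcal E^\star(T)+\sum_j\epsilon_j\int_1^Ts^{\theta-1}\mathcal E_j(s)\,ds.
$$

Integrate the second over $[u,T]$ and discard the nonnegative boundary value $u^{1+\theta}\mathcal E^\star(u)$. All integrands are nonnegative because $\epsilon_j\le1$. Letting $u\to0$ gives

$$
T^\theta\mathcal E^\star(T)\ge\frac1T\int_0^T\Big[G(w^\star(s))+\sum_j(1-\epsilon_j)s^\theta\mathcal E_j(s)\Big]ds.
$$

Since $s^\theta\mathcal E_j(s)=c_js^{-\epsilon_j}y_j(s)^{-\beta_j}$, the last two displays combine to

$$
\mathcal E^\star(1)\ge\mathbb E\,G(w^\star(S))+\sum_jc_j\,\mathbb E\big[Z_{\epsilon_j}(S)\,y_j(S)^{-\beta_j}\big].
\tag{11}
$$

**Step 2: Comparison for each task.** Drop the index $j$. Since $\alpha\beta=1-\alpha$, Hölder's inequality gives

$$
\mathbb EZ^\alpha=\mathbb E\big[(Zy^{-\beta})^\alpha y^{1-\alpha}\big]\le\big(\mathbb E[Zy^{-\beta}]\big)^\alpha(\mathbb Ey)^{1-\alpha}.
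$$

Together with (8), this yields $\mathbb E[Zy^{-\beta}]\ge(\rho\,\mathbb Ey)^{-\beta}$.

Let $\bar w=\mathbb Ew^\star(S)$. Then $\mathbb Ey_j=(A\bar w)_j$, and Jensen's inequality gives $\mathbb EG(w^\star(S))\ge G(\bar w)$. So (11) implies $\mathcal E^\star(1)\ge\mathcal E(\rho\bar w)$. Finally,

$$
n_{q_{T/\rho}}(\rho)=\int_0^\rho w^\star(Tt/\rho)\,dt=\rho\bar w. \qquad∎
$$

### C.3 Proof of Theorem 6 (Optimal Order of the Overhead)

For part (i), take $T=2$ and $\theta=(b_0+b_1)/2$. Fix a task, and write $\epsilon=\beta-\theta$, $\alpha=1/(1+\beta)$ and $Z=Z_\epsilon$. Then

$$
|\epsilon|\le\frac\delta2\le\frac12,\qquad 1-\alpha\epsilon=\alpha(1+\theta),\qquad\kappa=\frac{\delta^2}{8(1+\theta)}\le\frac1{12}.
$$

Condition (8) is immediate if $\epsilon=0$, so assume $\epsilon\ne0$.

**Step 1: The interval $(0,1)$.** Here $\int_0^1Z^\alpha=(1-\epsilon)^\alpha/(1-\alpha\epsilon)$. Taylor's formula for the numerator gives

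$$
1-\int_0^1Z^\alpha=\frac{(1-\alpha)\epsilon^2}{1+\theta}\,M,
\qquad M=\int_0^1(1-u)(1-\epsilon u)^{\alpha-2}\,du.
\tag{12}
$$

If $\epsilon<0$, then $M\le\frac12$. If $\epsilon>0$, then

$$
M\le\int_0^1(1-u)(1-u/2)^{-2}\,du=4\ln2-2<\tfrac45 .
$$

**Step 2: The interval $(1,2)$.** Here $Z(s)=(1-\epsilon)s^{-\epsilon}+2\epsilon s^{-1-\epsilon}$, so $Z(1+)=1+\epsilon$ and $\int_1^2Z=1$. Also

$$
Z'=-\epsilon s^{-\epsilon-2}\big[(1-\epsilon)s+2(1+\epsilon)\big],
\qquad
Z''=\epsilon(1+\epsilon)s^{-\epsilon-3}\big[(1-\epsilon)s+2(2+\epsilon)\big].
$$

Thus $\epsilon Z$ is decreasing and strictly convex.

Let $\ell(s)=1+\epsilon(3-2s)$. The function $\epsilon(Z-\ell)$ is strictly convex, vanishes at $1$, and has integral zero. It is therefore negative on some interval $(1,s_0)$ and positive on $(s_0,2)$. Concavity of $z\mapsto z^\alpha$ gives

$$
\int_1^2(Z^\alpha-\ell^\alpha)\ge\alpha\int_1^2Z^{\alpha-1}(Z-\ell)
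=\alpha\int_1^2\big(Z^{\alpha-1}-Z(s_0)^{\alpha-1}\big)(Z-\ell)\ge0,
$$

because the last two factors have the same sign.

Now expand $\ell^\alpha$ in its binomial series. Using $\big|\binom\alpha{2k}\big|\le\alpha(1-\alpha)/(2k)$ and $\epsilon^2\le\frac14$,

$$
1-\int_1^2Z^\alpha\le\alpha(1-\alpha)\sum_{k\ge1}\frac{\epsilon^{2k}}{2k(2k+1)}
\le\alpha(1-\alpha)\epsilon^2\Big(\frac16+\frac1{60}\Big)
\le\frac{\alpha(1-\alpha)\epsilon^2}5.
\tag{13}
$$

**Step 3: Verifying the certificate.** Averaging (12) and (13) gives

$$
1-\mathbb EZ^\alpha\le\frac{(1-\alpha)\epsilon^2}{2(1+\theta)}\Big(M+\frac{1-\alpha\epsilon}5\Big).
$$

The last factor is at most $\frac45+\frac15$ if $\epsilon>0$, and at most $\frac12+\frac3{10}$ if $\epsilon<0$. Hence

$$
\mathbb EZ^\alpha\ge1-(1-\alpha)\kappa\ge(1-\kappa)^{1-\alpha}.
$$

This is (8) with $\rho=(1-\kappa)^{-1}$, which proves part (i).

**Step 4: A large budget limits the specialist.** For part (ii), let

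$$
A=\begin{pmatrix}1&0\\1&2\end{pmatrix},\qquad
\mathcal E(n)=\frac{(t-m)^{-b_0}}{b_0}+\frac{(t+m)^{-b_1}}{b_1},\qquad t=|n|,\quad m=n_2.
$$

Put $h=2/3$, $\tau=\tanh(\delta h/2)$ and $\sigma=\tanh\big(\delta h/(2(1+b_1))\big)$, so that

$$
\frac{1+\tau}{1-\tau}=\Big(\frac{1+\sigma}{1-\sigma}\Big)^{1+b_1}=e^{\delta h}.
$$

If the asserted bound fails, some curriculum is $\rho$-competitive with $1<\rho<1+\tau\sigma/10$. Let $m(t)$ be its nondecreasing quota of domain 2.

At time $t=\rho e^h$, its risk is at most that of the allocation $(t,m)=(e^h,0)$. The tangent inequality for the convex function $\mathcal E$ at that allocation gives

$$
e^{\delta h}(t-m-e^h)+(t+m-e^h)\ge0 .
$$

Equivalently,

$$
m(\rho e^h)\le(\rho-1)e^h/\tau.
\tag{14}
$$

**Step 5: A small budget needs the specialist.** Let $t_0=e^{-2h}$ and $D=t_0/\rho$. Consider the segment

$$
(t,m)=\big(t_0-\tau z,\ m(t_0)+z\big),\qquad0\le z\le(t_0-D)/\tau.
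$$

Along it $D\le t\le t_0$. By (14) and $\rho<1.1$,

$$
\frac mt\le\frac{(\rho-1)(\rho e^{2}+1)}\tau<\sigma.
$$

So the segment consists of valid allocations, and

$$
\frac{(t-m)^{1+b_0}}{(t+m)^{1+b_1}}
=(t-m)^{-\delta}\Big(\frac{t-m}{t+m}\Big)^{1+b_1}
>e^{2\delta h}e^{-\delta h}=\frac{1+\tau}{1-\tau}.
$$

It follows that

$$
\frac{d\mathcal E}{dz}=(1+\tau)(t-m)^{-1-b_0}-(1-\tau)(t+m)^{-1-b_1}<0 .
$$

The segment starts at $n_q(\rho D)$ and ends at an allocation of total size $D$. Hence $\mathcal E(n_q(\rho D))>\mathcal E^\star(D)$, a contradiction. This proves part (ii).

**Step 6: The two-sided rate.** We have $\tanh(x/3)\ge\tanh(1/3)\min\{x,1\}$ and $\tanh^2(1/3)>1/10$. Since $\delta<1+b_1$, part (ii) gives the lower bound in (iii).

For $\delta\le1$, part (i) gives $\Pi(b_0,b_1)-1\le\frac{12}{11}\kappa\le\delta^2/(1+b_1)$. For $\delta>1$ we have $b_1>1$, and (6) gives

$$
\Pi(b_0,b_1)-1\le(e-1)\frac\delta{b_1}\le\frac{4\delta}{1+b_1}. \qquad∎
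$$

## Appendix D. Proofs for Section 5: Quadratic Coupling

### Proof of Theorem 8 (Unit-Exponent Threshold)

**Step 1: Exponents at most one.** Take $\theta=0$, $T=e^2$ and $\rho=e^2/4$, so that $T/\rho=4$. Fix $\beta\in(0,1]$, put $\alpha=1/(1+\beta)$, and write $\|X\|_\alpha=(\mathbb EX^\alpha)^{1/\alpha}$. Condition (8) reads $\|Z_\beta\|_\alpha\ge\rho^{-\beta}$.

Since $\mathbb E\ln S=1$, Jensen's inequality gives $\|S^{-\beta}\|_\alpha\ge e^{-\beta}$. Direct integration gives $\|S^{-1-\beta}\mathbf 1\{S>1\}\|_\alpha=(2/T)^{1+\beta}$. The reverse Minkowski inequality, valid for $\alpha<1$, now yields

$$
\|Z_\beta\|_\alpha\ge(1-\beta)e^{-\beta}+2\beta\,(2/e^2)^\beta
=\rho^{-\beta}\big[(1-\beta)(e/4)^\beta+\beta\,2^{1-\beta}\big].
$$

By the weighted arithmetic–geometric mean inequality, the bracket is at least $(e/2)^{\beta(1-\beta)}\ge1$. Theorem 5 proves part (i).

**Step 2: The three-domain law.** Fix $b>1$ and $\rho\ge1$. Put $\zeta=1/(32\rho)$ and $C=\zeta^{-b}+3$. Since $b>1$, we can choose $D\ge4$ so large that

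$$
CD^{-b}<\min\Big\{(4\rho)^{-b},\ \frac1{4\rho D}\Big\}.
\tag{15}
$$

Define

$$
u=\mathbf e_1-\mathbf e_3-\zeta\mathbf 1,\qquad v=\mathbf e_3+\mathbf 1,\qquad\Gamma=4\zeta^{-2}uu^\top+vv^\top\succeq0.
$$

Take weights $c=(1,\eta,\eta)$, with $\eta\in(0,\frac14]$ to be fixed in Step 4. Subtracting the constant $\frac12$ does not affect (4), and leaves

$$
\mathcal E(n)=n_1^{-b}+\eta\big(n_2^{-b}+n_3^{-b}\big)+\frac2{\zeta^2}(w_1-w_3-\zeta)^2+w_3+\frac{w_3^2}2,
\qquad w=\frac n{|n|}.
$$

Suppose that $q$ is $\rho$-competitive.

**Step 3: An early budget forces domain 3.** At budget $4$, the mixture $(\frac14+\zeta,\frac12-\zeta,\frac14)$ has all quotas at least one. Hence $\mathcal E^\star(4)\le1+2\eta+\frac9{32}<2$.

So the curriculum has risk below $2$ at some time $t_1\le4\rho$. All terms of the risk are nonnegative, so at that time $n_1\ge\frac12$ and $w_1-w_3\le2\zeta$. Consequently

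$$
n_3\ge\tfrac12-2\zeta t_1\ge\tfrac14,
$$

and this bound persists at all later times.

**Step 4: The late budget cannot be matched.** Put $\xi=D^{-b}\le\frac14$, and consider the mixture $(\zeta+\xi,\,1-\zeta-2\xi,\,\xi)$ at budget $D$. Its quotas are positive and do not depend on $\eta$. Fix $\eta$ so small that its two $\eta$-weighted terms sum to at most $\xi$. Then

$$
\mathcal E^\star(D)\le\zeta^{-b}\xi+\xi+2\xi=CD^{-b}.
$$

For $t\le4\rho$, the curriculum has risk at least $n_1^{-b}\ge(4\rho)^{-b}$. For $4\rho<t\le\rho D$, Step 3 shows that its risk is at least $w_3\ge1/(4\rho D)$. By (15), both bounds exceed $\mathcal E^\star(D)$. This contradicts (4) and proves part (ii). ∎
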